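# Extrapolated Detached Error Feedback: The Minimax Rate of Non-Smooth Distributed SGD with Random Sparsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** On non-smooth convex objectives, existing error feedback methods that send a fraction $\delta$ of each gradient converge at rate $1/\sqrt{\delta T}$. In the worst case they therefore save no communication. We show that this slowdown can be removed. Our method, XDEF, sparsifies in a fast random basis, detaches the query point from the model by *twice* an estimate of the compression error, and averages the detached points. With $K$ workers and one all-reduce of $\delta d$ numbers per step, its error is

$$\mathcal O\Big(\frac{GD}{\sqrt T}+\frac{\sigma D}{\sqrt{KT}}+\frac{GD}{\delta T}\Big).$$

Compression by a factor $\sqrt T$ thus preserves the rate of SGD, including its linear speedup. In high dimension this rate is minimax optimal up to absolute constants, over all protocols and all compressors. When the workers share their data and $\sigma^2\ge G^2/\delta$, it is still optimal up to logarithms. Finally, sparsification is polynomially better than every infrequent-communication method of the same total volume, including all variants of local SGD.

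## 1 Introduction

Data-parallel SGD exchanges a vector of the model's dimension $d$ at every step, and bandwidth often limits its speed. There are two standard remedies: send a fraction $\delta$ of the coordinates at every step, or send all of them once every $1/\delta$ steps.

Among methods of the first kind, random sparsification with a shared seed is attractive because it is linear and can run inside an all-reduce. Xu & Huang (2022) asked how such a crude compressor can retain the accuracy of SGD. Their detached error feedback (DEF) evaluates gradients at the model shifted by a fraction $\lambda\in[0,1]$ of the local compression error. They also linked error feedback to iterate averaging.

Their analysis needs a Lipschitz gradient, which makes the compression error a lower-order term. Without smoothness, the known rate of error feedback is $1/\sqrt{\delta T}$, and there is a matching lower bound for worst-case compressors (Islamov et al., 2025). Skipping communication gives the same rate. This leaves two questions. How much compression is possible without loss? Can sparsification beat skipping?

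We answer both for Lipschitz convex objectives. Our contributions are as follows.

- We show that the compression error changes sign in the analysis when the detaching coefficient exceeds one. This leads to XDEF, a single-loop method with $\mathcal O(d\log d)$ overhead per step.
- XDEF reaches accuracy $\epsilon$ with the optimal number of steps, while each worker sends $\mathcal O(d/\epsilon)$ numbers instead of $\mathcal O(d/\epsilon^2)$. It needs no similarity between the workers.
- We prove a matching lower bound on the number of bits, with no linear-span or zero-respecting restriction. We extend it to workers that share their data and take local steps.
- We exhibit a regime in which XDEF has full linear speedup, while no infrequent-communication method of equal volume improves on a single worker by more than a constant factor.

## 2 Related Works

We minimize $f=\frac1K\sum_{k=1}^K f_k$ over $\mathbb R^d$. In each of $T$ steps, worker $k$ obtains one stochastic subgradient $g_{k,t}$. We write $G$ for the Lipschitz constant, $D$ for the initial distance to a minimizer, and $\sigma^2$ for the variance. Dropping the index $k$ denotes the average over workers.

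**Compression.** Random rotation before compression is standard (Ailon & Chazelle, 2009; Suresh et al., 2017). For smooth objectives, Yue et al. (2023) and Flynn et al. (2024) show that the cost of a shared random sketch depends on the spectrum of the Hessian. We apply this principle to a randomized smoothing of $f$ (Duchi et al., 2012).

**Error Feedback.** With a linear compressor $\mathcal C_t$ and step sizes $\eta_t$, error feedback (EF) is the recursion

$$p_t=\eta_tg_t+e_t,\qquad c_t=\mathcal C_t(p_t),\qquad e_{t+1}=p_t-c_t,\qquad x_{t+1}=x_t-c_t. \tag{1}$$

The non-smooth rate $1/\sqrt{\delta T}$ is due to Karimireddy et al. (2019). Islamov et al. (2025) and Yang et al. (2026) obtain it for distributed and constrained problems. Shifting the query point by the local error appears in Xu et al. (2021) and in DEF.

**Infrequent Communication.** Primal-dual methods with local steps need only $\mathcal O(1/\epsilon)$ rounds when each $f_k$ is convex and Lipschitz (Scaman et al., 2018; Lan et al., 2020). Their noise term does not improve with $K$, and Theorem 4.6 explains why. The table compares rates at a volume of $\delta dT$ numbers per worker. Its first and third rows assume that every $f_k$ is convex and $G$-Lipschitz.

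| Method | Error divided by $D$ |
|---|---|
| EF | $(G+\sigma)/\sqrt{\delta T}$ |
| Minibatch SGD, $\delta T$ rounds | $G/\sqrt{\delta T}+\sigma/\sqrt{KT}$ |
| Primal-dual local steps, $\delta T$ rounds | $G/(\delta T)+(G+\sigma)/\sqrt T$ |
| XDEF | $G/(\delta T)+G/\sqrt T+\sigma/\sqrt{KT}$ |

**Lower Bounds.** The study of bit complexity in convex optimization goes back to Tsitsiklis & Luo (1987). Arjevani & Shamir (2015) prove that a restricted class of methods needs $\Omega(1/\epsilon)$ rounds. For smooth non-convex objectives, Tyurin (2025) shows that sparsifying in both directions gains at most logarithmic factors within the zero-respecting class.

Our lower bounds use three existing tools: gradual exposure of a random matrix (Simchowitz et al., 2018), the function of Nemirovski (1994), and oracles that are informative with small probability (Arjevani et al., 2023; Woodworth et al., 2021).

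## 3 Extrapolated Detached Error Feedback

### 3.1 Motivation

**Assumption 3.1.** (Lipschitz Convex Objective) The function $f$ is convex and $G$-Lipschitz. It has a minimizer $x^*$ with $\|x_1-x^*\|\le D$.

**Assumption 3.2.** (Bounded Variance) The oracles satisfy $\frac1K\sum_k\mathbb E g_k(x)\in\partial f(x)$ and $\mathbb E\|g_k(x)-\mathbb Eg_k(x)\|^2\le\sigma^2$. Different calls use independent randomness.

Suppose that $\mathcal C_t$ is an orthogonal projection. Put $h_t=\eta_tg_t$ and $y_t=x_t-e_t$. Then (1) gives

$$y_{t+1}=y_t-h_t,\qquad \|e_t+h_t\|^2=\|e_{t+1}\|^2+\|c_t\|^2.$$

Let $\Phi_t=\|y_t-x^*\|^2+(\lambda-1)\|e_t\|^2$. Expanding the squares yields the identity

$$2\langle h_t,\;x_t-\lambda e_t-x^*\rangle=\Phi_t-\Phi_{t+1}+\lambda\|h_t\|^2-(\lambda-1)\|c_t\|^2. \tag{2}$$

For $\lambda<1$ the last term is a cost. For $\lambda>1$ it is negative and can absorb other errors. We take $\lambda=2$.

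No worker knows the average error $e_{t+1}$. However, all of them know its unbiased estimate $(1/\delta-1)c_t$. This estimate is very noisy, and two devices control the noise.

1. We query at a running average of the detached points, as in Nesterov & Shikhman (2015) and Cutkosky (2019).
2. We smooth $f$ over a ball of radius $r$. The largest Hessian eigenvalue can then be of order $\sqrt d\,G/r$, but the root mean square of the eigenvalues is at most $G/r$. Noise that is spread over all directions is sensitive only to the latter.

The remaining cost is proportional to $\|c_t\|^2$, and the negative term in (2) cancels it.

### 3.2 Algorithm

Let $d$ and $n=1/\delta$ be powers of two with $2\le n\le d$, padding with zeros if necessary. Put $m=\delta d$.

**Compressor.** Multiply $p\in\mathbb R^d$ by independent random signs and apply the orthonormal Hadamard transform. Split the result into blocks $b_1,\dots,b_m\in\mathbb R^n$. With independent uniform unit vectors $\theta_j\in\mathbb R^n$, define

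$$(Sp)_j=\langle\theta_j,b_j\rangle,\qquad \mathcal C=S^\top S.$$

Thus $\mathcal C$ keeps $m$ coordinates in a random orthonormal basis. It is an orthogonal projection with $\mathbb E\,\mathcal C=\delta I$, and it takes $\mathcal O(d\log d)$ time to apply.

> **Algorithm 1: XDEF.** Set $z_1=x_1$ and $e_{k,1}=0$. For $t=1,\dots,T$, each worker $k$ does the following.
>
> 1. From the shared seed, draw a fresh $S_t$ and a uniform point $\zeta_t$ of the unit ball.
> 2. Compute $g_{k,t}=g_k(z_t+r\zeta_t)$.
> 3. Set $p_{k,t}=\eta t\,g_{k,t}+e_{k,t}$ and $e_{k,t+1}=p_{k,t}-\mathcal C_t(p_{k,t})$.
> 4. All-reduce $S_tp_{k,t}$ to obtain $S_tp_t$, and set $c_t=S_t^\top S_tp_t$.
> 5. Set $x_{t+1}=x_t-c_t$.
> 6. Set $z_{t+1}=\frac{t}{t+2}z_t+\frac{2}{t+2}\big(x_{t+1}-2(1/\delta-1)c_t\big)$.
>
> **Output:** $z_T$.

Lines 3–5 are ordinary error feedback. Only the query point is new.

## 4 Theoretical Analysis

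Let $V^2=G^2+\sigma^2/K$. All proofs are in the appendices.

### 4.1 Convergence Rate

**Theorem 4.1.** (Convergence Rate of XDEF, Appendix A) *Let Assumptions 3.1 and 3.2 hold. With $r=\frac{8D}{\delta T}$ and $\eta=\min\big\{\frac{\delta D}{7GT},\frac{D}{VT^{3/2}}\big\}$,*

$$\mathbb Ef(z_T)-f(x^*)\le\frac{2VD}{\sqrt T}+\frac{15GD}{\delta T}.$$

**Remark 4.2.** The first term is the rate of uncompressed SGD. Compression changes only the constant when $\delta\ge G/(V\sqrt T)$, and in particular when $\delta\ge T^{-1/2}$.

**Remark 4.3.** If each query uses a fresh sample, then $f$ is the population risk. Theorem 4.1 is then an excess risk bound for the averaged iterate.

### 4.2 Minimax Rate

A *$(T,B)$-protocol* runs for $T$ steps. In each step, every worker queries one point. This point is any measurable function of its own past answers, a shared seed and the past broadcasts. A coordinator that sees all answers then broadcasts a bit string, possibly empty. At most $B$ bits are broadcast in total, and worker 1 produces the output.

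This model allows local steps and arbitrary compressors. An all-reduce is charged only for its result.

Let $\mathcal E(T,B)$ be the infimum of the errors that some protocol guarantees with probability at least $3/4$ on every instance satisfying Assumptions 3.1 and 3.2. Define $\mathcal E_{\rm sh}(T,B)$ in the same way for *shared data*, meaning that all workers have identically distributed oracles. Clearly $\mathcal E_{\rm sh}\le\mathcal E$.

**Theorem 4.4.** (Minimax Rate, Appendices A.3 and B) *For all $K\ge2$ and $T\ge1$ there is $d_0(K,T)$ such that the following holds for every power of two $d\ge d_0$. All implied constants are absolute.*

*(1) For all $G,D,\sigma,B$,*

$$\mathcal E(T,B)=\Theta\Big(\min\Big\{GD,\ \frac{GD}{\sqrt T}+\frac{\sigma D}{\sqrt{KT}}+\frac{GDd}{B}\Big\}\Big).$$

*The lower bound holds even if every $f_k$ is convex and $G$-Lipschitz.*

*(2) With shared data,*

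$$\mathcal E_{\rm sh}(T,B)=\Omega\Big(\frac{GD}{\sqrt T}+\min\Big\{GD,\frac{\sigma D}{\sqrt{KT}}\Big\}+\frac{GD/\log^3(2KT)}{1+B/d+TG^2/\sigma^2}\Big).$$

*In particular, if $\sigma^2\ge G^2dT/B$, then $\mathcal E_{\rm sh}$ equals the rate in (1) up to a factor $\mathcal O(\log^3(2KT))$.*

**Remark 4.5.** XDEF attains the upper bound with $\mathcal O(1)$ broadcast bits per number on average, so $B\asymp\delta dT$. There is no conflict with Islamov et al. (2025). Their $\Omega(GD/\sqrt{\delta T})$ bound concerns zero-respecting methods and an adversarially chosen compressor.

### 4.3 Comparison with Infrequent Communication

An *$R$-round method* divides the $T$ steps in advance into $R$ intervals. Within an interval the workers compute arbitrarily but separately. At its end they exchange unlimited information.

**Theorem 4.6.** (Limit of Infrequent Communication, Appendix C) *Let $\rho=G^2/(G^2+\sigma^2)$ and $d\ge d_0(K,T)$. For every $R$-round method there is a shared-data instance on which, with probability at least $4/5$, the error is*

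$$\Omega\Big(GD\Big/\sqrt{\min\{T,\ 1+\rho T+R\log K\}}\Big).$$

**Remark 4.7.** Take $\sigma^2=KG^2$, $K\log K\le\sqrt T$ and $\delta=T^{-1/2}$. XDEF has expected error at most $18GD/\sqrt T$. The same volume pays for $R=\sqrt T$ full exchanges. Every method with that many rounds has error $\Omega(\sqrt K\,GD/\sqrt T)$, which is the rate of a single worker. The comparison concerns volume, since XDEF still sends a message at every step.

## 5 Conclusion

Detaching beyond the compression error and averaging the detached points makes random sparsification optimal for non-smooth convex problems. It permits compression by a factor $\sqrt T$ at no cost in rate, which infrequent communication cannot match.

Two cases remain open. Our lower bounds require $d$ to be large relative to $T$ and $K$. With shared data, they leave a gap when $\sigma^2\ll G^2/\delta$ and the term $GD/(\delta T)$ dominates. Local steps may help there. The results are theoretical, and we have not tested XDEF empirically.

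## Appendix A. Proof of Convergence of XDEF (Theorem 4.1)

Let $F(x)=\mathbb Ef(x+r\zeta)$, with $\zeta$ uniform in the unit ball. Then $F$ is convex and continuously differentiable, $\nabla F(x)=\mathbb E\nabla f(x+r\zeta)$, and $f\le F\le f+Gr$.

### A.1 Lemmas

**Lemma A.1.** *If $f$ is smooth and $G$-Lipschitz, then $\|\nabla^2F(x)\|_{\rm F}\le\sqrt d\,G/r$ for all $x$.*

*Proof.* By the divergence theorem, $\nabla^2F(x)=\frac dr\,\mathbb E[\nabla f(x+r\vartheta)\vartheta^\top]$, where $\vartheta$ is uniform on the unit sphere. The variables $\sqrt d\,\vartheta_1,\dots,\sqrt d\,\vartheta_d$ are orthonormal in $L^2$. Bessel's inequality, applied to each coordinate of $\nabla f$, gives $\|\mathbb E[\nabla f\,\vartheta^\top]\|_{\rm F}^2\le G^2/d$. ∎

In the next lemma, $\omega$ represents a rounding error. It is zero until Section A.3.

**Lemma A.2.** *Fix $z,p\in\mathbb R^d$, $a\in\mathbb R$ and $\omega\in[-s,s]^m$. Let $N=\mathcal C(p)/\delta-p$ and $N'=S^\top\omega/\delta$. For $X\in\{N,N'\}$,*

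$$\big|\mathbb E\langle\nabla F(z+a(N+N')),X\rangle\big|\le C\,\frac{|a|G}{r\delta}\,\big(\|p\|^2+ds^2\big),$$

*where $C$ is absolute. If $s=0$, one can take $C=\sqrt{12}$.*

*Proof.* By mollification and dominated convergence, we may assume that $f$ is smooth with bounded derivatives. Condition on the random signs and work in the rotated coordinates.

Consider block $j$, with the other blocks fixed. Write $b=b_j$ and $\theta=\theta_j=\gamma/\|\gamma\|$, where $\gamma$ is standard Gaussian in $\mathbb R^n$. Put $\tau=\langle\theta,b\rangle$ and $\Pi=I-\theta\theta^\top$. Then

$$N_j=n\tau\theta-b,\qquad N_j'=n\omega_j\theta.$$

The Jacobian of $N_j+N_j'$ with respect to $\gamma$ is $Y_j/\|\gamma\|$, where

$$Y_j=n\big((\tau+\omega_j)\Pi+\theta(\Pi b)^\top\big),\qquad \|Y_j\|_{\rm F}^2=n^2\big((n-1)(\tau+\omega_j)^2+\|b\|^2-\tau^2\big).$$

Let $\psi(\gamma)$ be block $j$ of $\nabla F(z+a(N+N'))$, and let $H_j$ be the $j$th diagonal block of the Hessian at the same point. Then $\|\gamma\|\operatorname{div}\psi=a\operatorname{tr}(H_jY_j)$.

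The fields $\langle\gamma,b\rangle\psi$ and $\|\gamma\|\psi$ are Lipschitz, so Gaussian integration by parts applies to them. Since $\|\gamma\|$ is independent of $\theta$ and $\mathbb E\|\gamma\|^2=n$, it gives

$$n\,\mathbb E[\tau\langle\psi,\theta\rangle]=\mathbb E\langle\psi,b\rangle+a\,\mathbb E[\tau\operatorname{tr}(H_jY_j)],$$

$$n\,\mathbb E\langle\psi,\theta\rangle=\mathbb E\langle\psi,\theta\rangle+a\,\mathbb E\operatorname{tr}(H_jY_j).$$

Hence $\mathbb E\langle\psi,X_j\rangle=a\,\mathbb E[\mu_j\operatorname{tr}(H_jY_j)]$, with $\mu_j=\tau$ for $X=N$ and $\mu_j=n\omega_j/(n-1)$ for $X=N'$. Sum over $j$ and average over the signs. Cauchy–Schwarz and Lemma A.1 give

$$|\mathbb E\langle\nabla F,X\rangle|\le\frac{|a|\sqrt d\,G}{r}\Big(\sum_j\mathbb E\,\mu_j^2\|Y_j\|_{\rm F}^2\Big)^{1/2}. \tag{3}$$

Given the signs, $\mathbb E\tau^2=\|b\|^2/n$ and $\mathbb E\tau^4=3\|b\|^4/(n(n+2))$. So the conditional mean of $\mu_j^2\|Y_j\|_{\rm F}^2$ is at most $4n\|b_j\|^4$ when $s=0$. In general it is $\mathcal O(n\|b_j\|^4+n^3s^4)$.

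Each rotated coordinate of $p$ is a Rademacher sum with fourth moment at most $3\|p\|^4/d^2$. Therefore $\sum_j\mathbb E\|b_j\|^4\le3n\|p\|^4/d$. The sum in (3) is thus at most $12n^2\|p\|^4/d$ when $s=0$, and is $\mathcal O\big(\frac{n^2}{d}(\|p\|^4+d^2s^4)\big)$ in general. ∎

### A.2 Main Proof

Let $\eta_t=\eta t$, $A_t=\eta t(t+1)/2$ and $\alpha_t=\eta_t/A_t=2/(t+1)$. Put $p_0=c_0=0$ and define

$$v_t=x_t-2e_t,\qquad \hat v_t=x_t-2(1/\delta-1)c_{t-1},\qquad N_t=c_t/\delta-p_t.$$

Then $A_tz_t=A_{t-1}z_{t-1}+\eta_t\hat v_t$, where $A_0=0$ and $z_0=z_1$. From (1),

$$\hat v_t=v_t-2N_{t-1},\qquad \hat v_{t+1}=x_t-(2-\delta)(p_t+N_t). \tag{4}$$

Let $\Delta_t=A_t(F(z_t)-F(x^*))$. Convexity gives

$$\Delta_t-\Delta_{t-1}\le\big\langle\nabla F(z_t),\,A_{t-1}(z_t-z_{t-1})+\eta_t(z_t-x^*)\big\rangle=\eta_t\langle\nabla F(z_t),\hat v_t-x^*\rangle. \tag{5}$$

We split $\hat v_t$ by (4) and bound the two parts.

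Given the first $t-1$ steps, $g_t$ has mean $\nabla F(z_t)$ and second moment at most $V^2$. By (2) with $\lambda=2$,

$$\eta_t\mathbb E\langle\nabla F(z_t),v_t-x^*\rangle\le\tfrac12\mathbb E(\Phi_t-\Phi_{t+1})+\eta_t^2V^2-\tfrac12\mathbb E\|c_t\|^2. \tag{6}$$

For $t\ge2$, (4) shows that $z_t$ is a vector determined before $S_{t-1}$ is used, minus $\alpha_t(2-\delta)N_{t-1}$. Apply Lemma A.2 conditionally. Using $\mathbb E\|c_{t-1}\|^2=\delta\,\mathbb E\|p_{t-1}\|^2$ and $\eta_t\alpha_t\le2\eta$,

$$2\eta_t\big|\mathbb E\langle\nabla F(z_t),N_{t-1}\rangle\big|\le\frac{28\eta G}{r\delta^2}\,\mathbb E\|c_{t-1}\|^2\le\tfrac12\mathbb E\|c_{t-1}\|^2. \tag{7}$$

The last step holds because $\eta\le\delta D/(7GT)=r\delta^2/(56G)$. For $t=1$ both sides vanish.

Sum (5) over $t$. The terms in (7) are cancelled by those in (6), so

$$\mathbb E\Delta_T\le\tfrac12D^2+V^2\sum_{t\le T}\eta_t^2.$$

Divide by $A_T$ and use $f\le F\le f+Gr$:

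$$\mathbb Ef(z_T)-f(x^*)\le\frac{D^2}{\eta T^2}+\eta TV^2+Gr\le\frac{7GD}{\delta T}+\frac{2VD}{\sqrt T}+\frac{8GD}{\delta T}.\qquad∎$$

### A.3 Finite Precision and the Upper Bound of Theorem 4.4

Let $s=D/\sqrt{mT}$. We use subtractive dithering. To transmit a number $y$, draw a shared uniform $\upsilon\in[-\frac12,\frac12]$, send the integer $i$ nearest to $y/s+\upsilon$, and decode it as $s(i-\upsilon)$. The error is uniform on $[-s/2,s/2]$ and independent of $y$.

Apply this to the broadcast and, if desired, to each upload. Lines 5 and 6 then use $c_t+S_t^\top\omega_t$ in place of $c_t$. Here $\omega_t\in[-s,s]^m$ has mean zero and is independent of $S_t$, $p_t$ and the past.

Put $N_t'=S_t^\top\omega_t/\delta$. The proof changes in two places.

First, $y_{t+1}=y_t-h_t-S_t^\top\omega_t$. This adds at most $ms^2/2$ to the right side of (6).

Second, (4) becomes

$$\hat v_{t+1}=v_{t+1}-2N_t-2(1-\delta)N_t'=x_t-(2-\delta)(p_t+N_t+N_t').$$

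Replace the constant $7$ in the definition of $\eta$ by a large enough absolute constant. Lemma A.2 then bounds the total noise term by $\frac14(\mathbb E\|c_{t-1}\|^2+ms^2)$.

Summing as before,

$$\mathbb E\Delta_T+\tfrac14\sum_{t\le T}\mathbb E\|c_t\|^2\le\tfrac12D^2+\eta^2T^3V^2+Tms^2\le3D^2.$$

So the expected error is still $\mathcal O(VD/\sqrt T+GD/(\delta T))$. Moreover $\Delta_T\ge-A_TGr=-\mathcal O(D^2)$, which gives $\sum_t\mathbb E\|c_t\|^2=\mathcal O(D^2)$.

Written in signed unary, broadcast $t$ takes $\mathcal O(m+\|c_t\|^2/s^2)$ bits. The expected total is therefore at most $C_1\delta dT$ for an absolute $C_1$.

If $B<20C_1d$, output $x_1$, whose error is at most $GD$. Otherwise let $\delta$ be the largest power of two not exceeding $\min\{\frac12,\frac{B}{10C_1dT}\}$. This is admissible when $d\ge2T$. Stop if the budget would be exceeded. By Markov's inequality, with probability at least $4/5$ the budget holds and the error is at most ten times its mean. This proves the upper bound. ∎

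Uploads are not charged in our model, but they are also short. If $\mathbb E\|g_k(x)\|^2\le\Gamma^2$, then $\mathbb E\|p_{k,t}\|^2\le(\eta T^2\Gamma)^2\le ms^2T^2\Gamma^2/V^2$. A binary code then uses $\mathcal O(\log(2+T\Gamma/V))$ bits per uploaded number on average.

## Appendix B. Proof of the Lower Bounds (Theorem 4.4)

Fix $K$ and $T$, and let $x_1=0$. We write $o(1)$ for a quantity that tends to zero in probability as $d\to\infty$, uniformly over protocols with $B\le dT$.

Write $x=(x^1,x^2)\in\mathbb R^{d/2}\times\mathbb R^{d/2}$. Let $J_1,J_2$ be independent, uniformly random, skew-symmetric orthogonal matrices, so that $J_o^2=-I$. Define an orthogonal map $U$ and a chain $(u_j)_{j\in\mathbb Z}$ by

$$U(x^1,x^2)=(J_2x^2,\;J_1x^1),\qquad u_j=U^ju_0,$$

where $u_0$ is a fixed unit vector in the first factor. The vector $u_j$ lies in the first factor for even $j$ and in the second for odd $j$. We show that advancing along this chain costs $\Omega(d)$ bits per link.

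### B.1 Lemmas

A *call* evaluates $J_1$ or $J_2$ at an adaptively chosen vector. Throughout, the number of calls is at most some $n$ that does not depend on $d$.

Let $E_o$ be the span of the vectors sent to $J_o$ so far and of their images. It is $J_o$-invariant. A call whose vector already lies in $E_o$ is discarded. Otherwise, let $q$ be its normalized component orthogonal to $E_o$, and let $w=J_oq$.

By rotation invariance and induction on the calls, the restrictions of $J_o$ to $E_o^\perp$ remain independent and uniform given the past. In particular, $w$ is conditionally uniform on the unit sphere of $(E_o+\mathbb Rq)^\perp$. This subspace has dimension at least $d/4$ for large $d$.

Let $P$ be the projection onto $E_1\times E_2$ after all calls, and let $M$ be $PU$ restricted to this space. If call $i$ goes to $J_o$, place $q_i$ and $w_i$ in factor $o$ to obtain $\hat q_i$ and $\hat w_i$. These vectors form an orthonormal basis of $E_1\times E_2$.

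Entries of $M$ between calls to the same matrix vanish. For calls $i,l$ to different matrices,

$$\begin{aligned}\langle\hat q_i,U\hat q_l\rangle&=\langle q_i,w_l\rangle,&\langle\hat w_i,U\hat q_l\rangle&=\langle w_i,w_l\rangle,\\ \langle\hat q_i,U\hat w_l\rangle&=-\langle q_i,q_l\rangle,&\langle\hat w_i,U\hat w_l\rangle&=-\langle w_i,q_l\rangle.\end{aligned}\tag{8}$$

Number the calls in time order. Give $\hat q_i$ *height* $i$ and $\hat w_i$ height $-i$. Let $M_0$ keep only those entries of $M$ that lead from a basis vector to one of strictly greater height.

**Lemma B.1.** *We have $\|M-M_0\|=o(1)$. For fixed $k\ge1$, we have $\|Pu_k\|\le\|M_0^k\|+o(1)$. For fixed $i\ne j$, we have $\langle u_i,u_j\rangle=o(1)$.*

*Proof.* By (8), each discarded entry is, up to sign, the inner product of some $w$ with a unit vector determined before $w$ is drawn. It is therefore $o(1)$. For the same reason, $u_0$ has an $o(1)$ component on the negative heights.

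Now append calls on the nonzero components of $u_0,\dots,u_k$, sending $u_j$ to $J_1$ for even $j$ and to $J_2$ for odd $j$. The enlarged space contains these vectors, so the enlarged matrix $M^+$ satisfies $(M^+)^ku_0=u_k$.

At a cost of $o(1)$, replace $M^+$ by $M_0^+$ and $u_0$ by its positive-height part. A path of increasing heights that starts at a positive height and ends at an original call uses only original calls. This proves the second claim.

Finally, make only the appended calls. Then $u_0=\hat q_1$, and no increasing path returns to height $1$. Hence $\langle u_0,u_k\rangle=o(1)$. The third claim follows because $U$ is orthogonal. ∎

We call a run *$(W,\ell)$-layered* if its calls split into at most $W$ consecutive windows as follows. Put $b=d/(6400\ell^2)$. Given the history before a window, there is a set of $2^{b+o(d)}$ possible *records*, and the window's calls are determined by its record $\pi$ in this way:

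- Each call has a depth in $\{1,\dots,\ell\}$.
- The vector of a depth-$s$ call to $J_o$ is a function of $\pi$, of the answers at smaller depths, and of the earlier answers of $J_o$ at depth $s$.

The realized record may depend arbitrarily on the answers.

**Lemma B.2.** *For a $(W,\ell)$-layered run and $k=20\ell(W+\ell)$, we have $\|Pu_k\|\le\frac1{50\sqrt k}+o(1)$.*

*Proof.* **One window.** Condition on the history before a window. Consider the orthogonal complement of the old space $E_1\times E_2$ inside the space at the end of the window. Let $Z$ be the compression of $U$ to this complement. It does not depend on the order in which the window's calls are processed. We claim that

$$\|Z^{2\ell}\|\le0.23\quad\text{with probability }1-o(1). \tag{9}$$

Fix a record $\pi$, and process the calls it prescribes in order of depth. This produces new vectors $q,w$.

For a call $l$ to $J_1$, let $\Pi_l$ project onto the span of the vectors $q,w$ from the window's calls to $J_2$ whose depth is at most that of $l$. Put $X_1=\sum_l\|\Pi_lw_l\|^2$, and define $X_2$ symmetrically.

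Within each depth we may process the calls to $J_2$ first. Then $\Pi_l$, which has rank at most $2n$, is determined before $w_l$ is drawn. Write $w_l=\gamma/\|\gamma\|$, where $\gamma$ is standard Gaussian in a subspace of dimension at least $d/4$. Jensen's inequality over $\|\gamma\|$ gives, conditionally on the past,

$$\mathbb E\exp\big(\tfrac d{16}\|\Pi_lw_l\|^2\big)\le\mathbb E\exp\big(\tfrac14\|\Pi_l\gamma\|^2\big)\le2^n.$$

The same argument applies to $X_2$. Hence, for $o=1,2$,

$$\Pr\big[X_o>1/(400\ell^2)\big]\le2^{n^2}e^{-b}.$$

By a union bound, with probability $1-o(1)$ both $X_o$ are at most $1/(400\ell^2)$ for *every* record, including the realized one.

In this basis, give $\hat q$ and $\hat w$ heights equal to plus and minus the depth of their call. Write $Z=L+Q$, where $L$ contains the entries that strictly increase this height. There are $2\ell$ heights, so $L^{2\ell}=0$. By (8),

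$$\|Q\|_{\rm F}^2\le2(X_1+X_2)\le1/(100\ell^2).$$

Since $\|Z\|\le1$,

$$\|Z^{2\ell}\|=\|Z^{2\ell}-(Z-Q)^{2\ell}\|\le(1+\|Q\|)^{2\ell}-1\le e^{1/5}-1<0.23.$$

This proves (9).

**All windows.** Return to time order. Group the basis vectors by window and by the sign of their height. Then $M_0$ is block triangular with at most $2W$ diagonal blocks.

The two blocks of a window are the diagonal blocks of a triangular matrix that is within $o(1)$ of that window's $Z$. By (9), their $2\ell$th powers have norm at most $0.23+o(1)$.

Also $\|M_0^{2\ell}\|\le1+o(1)$. So with probability $1-o(1)$ we can write $M_0^{2\ell}=\Lambda+\Lambda'$, where $\Lambda$ is block diagonal with $\|\Lambda\|\le\frac14$, and $\Lambda'$ is strictly block triangular with $\|\Lambda'\|\le\frac54$.

Expand $(\Lambda+\Lambda')^j$ into $2^j$ products. Any product with at least $2W$ factors $\Lambda'$ vanishes. Therefore

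$$\|M_0^{2\ell j}\|\le2^j\cdot4^{-j}\,5^{2W}.$$

For $j=10(W+\ell)$, this is at most $2^{-5(W+\ell)}\le1/(50\sqrt k)$. Lemma B.1 completes the proof. ∎

### B.2 Main Proof

**The first two terms.** Every $(T,B)$-protocol is a $T$-round method. Theorem 4.6 therefore gives $\mathcal E_{\rm sh}=\Omega(GD/\sqrt T)$.

The noise term follows from the classical two-point argument. Let $\kappa=\min\{G,\sigma/(4\sqrt{KT})\}$ and $f_\pm(x)=\kappa|\langle u_0,x\rangle\mp D|$. Add Gaussian noise of variance $\sigma^2$ along $u_0$ to each subgradient.

The laws of the $KT$ answers have KL divergence at most $2KT\kappa^2/\sigma^2\le1/8$, and hence total variation distance at most $1/4$. Since $f_++f_-\ge2\kappa D$, no protocol has error below $\kappa D$ with probability $3/4$ on both instances.

It remains to prove the terms involving $B$. For $B>dT$ they are dominated by $GD/\sqrt T$, so assume $B\le dT$.

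**The hard objective.** Let $k$ be as in Lemma B.2, and put $\beta=1/(10\sqrt k)$. Define

$$\chi(x)=k^{-1/2}\big(\beta-\langle u_0,x\rangle\big)_++(\|x\|-1)_+,$$

$$\phi_1(x)=\|x^2-J_1x^1\|+\chi(x),\qquad\phi_2(x)=\|x^1-J_2x^2\|+\chi(x),\qquad\phi=\tfrac12(\phi_1+\phi_2).$$

These functions are convex and $4$-Lipschitz. A subgradient of $\phi_o$ at $x$ can be computed from the two calls $J_ox^1$ and $J_ox^2$. Since $\phi(0)<1\le\phi(x)$ whenever $\|x\|\ge2$, all minimizers have norm at most $2$. Moreover,

$$\tfrac12\|x-Ux\|\le\phi(x)-\chi(x)\le\tfrac1{\sqrt2}\|x-Ux\|.$$

Consider $x^\circ=\beta\sum_j\big(1-\frac{|j|}{100k}\big)_+u_j$. The $u_j$ are orthonormal up to $o(1)$, so $\chi(x^\circ)=o(1)$ and $\|x^\circ-Ux^\circ\|^2=2\beta^2/(100k)+o(1)$. Hence

$$\min\phi\le\frac1{100k}+o(1).$$

Let $x$ be the protocol's output. We may assume $\|x\|\le2$, since otherwise $\phi(x)\ge1$. Count $J_1x^1$ as a final call, made by worker 1 at step $T+1$, and suppose that the run is $(W,\ell)$-layered.

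Put $\xi_j=\langle u_j,x\rangle$. Since $k$ is even and $x^1\in E_1$, Lemma B.2 gives $|\xi_k|\le2\|Pu_k\|\le\beta/2$ with probability $1-o(1)$. Also,

$$\xi_0-\xi_k=\Big\langle Ux-x,\ \sum_{j=1}^ku_j\Big\rangle\le(\sqrt k+o(1))\,\|x-Ux\|.$$

Consequently,

$$\phi(x)\ge\frac{\xi_0-\xi_k}{2\sqrt k}+\frac{\beta-\xi_0}{2\sqrt k}-o(1)\ge\frac1{40k}-o(1).$$

After rescaling, the error is $\Omega(GD/k)$ with probability $1-o(1)$. A failure probability that holds for random $J_1,J_2$ also holds for some fixed pair. It remains to verify the layering in each of the two settings.

**Part (1).** Give $\phi_1$ to $\lfloor K/2\rfloor$ workers, including worker 1, and give $\phi_2$ to equally many others. A remaining worker gets the zero function, which changes the objective by a factor in $[\frac23,1]$. All oracles are exact.

Take $\ell=1$, and close a window as soon as more than $b$ bits have been broadcast in it. There are at most $W=1+\lfloor B/b\rfloor$ windows.

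The record of a window consists of its duration and the broadcasts that precede its last query. These contain at most $b$ bits. So there are at most $(T+1)(b+1)^T2^b=2^{b+o(d)}$ records. Given the history and the record, calls to $J_o$ depend only on earlier answers of $J_o$.

The run is therefore $(W,1)$-layered with $k=\mathcal O(1+B/d)$. This gives error $\Omega(GD/(1+B/d))$.

**Part (2).** Give every worker the rescaled objective $\phi$. Let $\rho=G^2/(G^2+\sigma^2)$. With probability $\rho$, a query is *informative* and returns a subgradient divided by $\rho$. Otherwise it returns zero. This oracle is unbiased and has variance at most $\sigma^2$. Only informative queries make calls.

Take $\ell=\lceil\log_2(40KT)\rceil$. Close windows as in part (1), and also after every $\lfloor1/\rho\rfloor$ steps. The number of windows is at most $W=\mathcal O(1+\rho T+\ell^2B/d)$.

In one of these fixed intervals, a given worker makes at least $\ell$ informative queries with probability at most $1/\ell!\le2^{1-\ell}$. So with probability at least $19/20$ this never happens. Condition on such an outcome of the oracle coins, which are independent of $J_1,J_2$.

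Assign depth $s$ to the calls made by a worker's $s$th informative query in a window. Assign depth $\ell$ to the final call. Given the history and the record, each query depends only on that worker's answers at smaller depths.

The run is therefore $(W,\ell)$-layered with $k=\mathcal O\big(\ell^3(1+\rho T+B/d)\big)$. Since $\rho\le G^2/\sigma^2$, part (2) follows. ∎

## Appendix C. Proof of the Limit of Infrequent Communication (Theorem 4.6)

Let $x_1=0$. Let $a_1,\dots,a_N$ be uniformly random orthonormal vectors, with $N$ chosen below. Put $\gamma=1/(4N^{3/2})$ and

$$f(x)=\max\Big\{\max_{i\le N}\big(\langle a_i,x\rangle-i\gamma\big),\ 2\|x\|-3\Big\}.$$

This function is convex and $2$-Lipschitz. Its value at $-N^{-1/2}\sum_ia_i$ is at most $-N^{-1/2}$, so its minimizers have norm at most $3/2$.

Use the oracle from part (2) of Section B.2, with the subgradient of the first active term. Condition on the oracle coins and the method's seed.

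Let $Y_s$ be the largest number of informative queries made by one worker in interval $s$. Define the *level* of a query in interval $s$ as $Y_1+\dots+Y_{s-1}$ plus the number of that worker's earlier informative queries in the interval. The output has level $Y=\sum_sY_s$.

Consider a simulation that answers each level-$j$ query using only the terms $i\le j+1$ of the inner maximum. By induction, a level-$j$ query $x$ depends only on $a_1,\dots,a_j$. So with probability $1-o(1)$ as $d\to\infty$, all such queries with $\|x\|\le3$ satisfy

$$|\langle a_i,x\rangle|<\gamma/2\qquad\text{for all }i>j.$$

The same holds for the output.

On this event, term $j+1$ strictly exceeds all later terms. For $\|x\|>3$, only the term $2\|x\|-3$ is active. The simulation therefore agrees with the true run.

If $Y<N$, the output satisfies $f(x)\ge-(N+\frac12)\gamma\ge-\frac38N^{-1/2}$. Its error is then at least $\frac12N^{-1/2}$.

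Finally, suppose interval $s$ has $T_s$ steps. Jensen's inequality gives

$$\mathbb EY_s\le\log\big(K(1-\rho+\rho e)^{T_s}\big)\le\log K+2\rho T_s.$$

Also $Y\le T$ always. Choose

$$N=1+\min\big\{T,\ \lceil10(2\rho T+R\log K)\rceil\big\}.$$

By Markov's inequality, $Y<N$ with probability at least $9/10$. Rescaling, and fixing the vectors $a_i$ by averaging, completes the proof. ∎
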